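\documentclass[12pt]{article}

\usepackage{amsfonts, amsthm, amssymb, amsmath}
\usepackage{hyperref}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cN}{\mathcal N}
\newcommand{\sM}{\mathsf M}
\newcommand{\sfp}{\mathsf p}

\title{Quantum Kernel Method with Bounded Quantum Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The quantum kernel method learns a function from copies of quantum states that encode the data. With $N$ training points, its standard generalization bound is known to be attained with $\cO(N^3\log N)$ SWAP-tests, even if the states are noisy. A quantum computer, however, can do more than SWAP-tests: it can store quantum information and let it interact with later copies. We determine how many copies are needed by a computer that keeps $Q$ qubits from one copy to the next and is otherwise unrestricted. Up to logarithmic factors, the worst-case answer is $N^2+N^3/Q$, both for training and for labeling $N$ test points. Thus the cubic cost cannot be avoided on a small quantum computer, it decreases in proportion to the memory, and about one register per training point is necessary and sufficient to reach the optimal quadratic cost. Our algorithm works for arbitrary mixed states, needs no knowledge of the noise, and never estimates the kernel matrix.
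\end{abstract}

\section{Introduction}

In the quantum kernel method~\cite{SK19, Hav19} each input $x$ is represented by a state $\rho_x$ of dimension $D$, and its label is $f(x)=\tr(\rho_xO)$ for an unknown observable with $\|O\|\le1$. We receive independent inputs $x_1,\dots,x_N$ from a fixed distribution, together with their labels $\bfy=(y_1,\dots,y_N)^\top$. From these we want a hypothesis $h$ with a small generalization error
\begin{align}\label{eq:gen}
\E_x\big[|h(x)-f(x)|\big].
\end{align}
Huang et al.~\cite{Huang21} bound this error in terms of the kernel matrix $K_{ij}=\tr(\rho_{x_i}\rho_{x_j})$, assuming that $K$ is known exactly. A real device only supplies finitely many copies of noisy states, such as
\begin{align}\label{eq:noise}
\tilde\rho_x=(1-p)\rho_x+p\frac ID,\qquad 0\le p<1.
\end{align}
Improving on~\cite{Wang21}, Beigi obtained the following guarantee in this setting.

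\begin{theorem}\label{thm:beigi}\emph{\cite{Beigi22}}
Let $\lambda>0$ and $\lambda'=\max\{1,\lambda\}$. If $8N\lambda^{-2}\log(2N/\delta)$ SWAP-tests are applied to each pair $\tilde\rho_{x_i},\tilde\rho_{x_j}$, then with probability at least $1-\delta$ one obtains a hypothesis whose error~\eqref{eq:gen} is
$$\cO\left(\sqrt{\frac{\lambda'\bfy^\top(K+\lambda I)^{-1}\bfy}{(1-p)^2N}}+\sqrt{\frac{\log1/\delta}N}\right).$$
\end{theorem}

\begin{remark}\label{rem:s}
Since $\lambda'(K+\lambda I)^{-1}\succeq(K+I)^{-1}$, this bound is strongest at $\lambda=1$, where $\cO(N^3\log N)$ copies are consumed for constant $\delta$. It is then governed by
\begin{align}\label{eq:s}
s=\bfy^\top(K+I)^{-1}\bfy=\min_\Theta\Big\{\|\Theta\|_2^2+\sum_{i=1}^N\big(\tr(\rho_{x_i}\Theta)-y_i\big)^2\Big\},
\end{align}
where $\Theta$ is hermitian and $\|\cdot\|_2$ is the Hilbert--Schmidt norm. In particular, $s\le\tr(O^2)$.
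\end{remark}

\section{Our contribution}

Theorem~\ref{thm:beigi} analyzes one particular use of a quantum computer, in which two copies are loaded, measured and forgotten. It does not tell us whether the cubic cost belongs to the learning problem or to this way of measuring. We ask for the least number of copies that \emph{any} algorithm needs on a quantum computer of a given size.

A \emph{learner with $Q$ qubits and $T$ copies} works in $T$ steps. In each step it chooses an input $x$ on the basis of its classical record and receives a fresh copy of $\tilde\rho_x$. It then applies an arbitrary quantum instrument, with finitely many outcomes, to this copy and its memory. The outcome is added to the record, and $Q$ qubits are kept for the next step. Classical storage and computation are free. As in Theorem~\ref{thm:beigi}, the encoding is accessible only through the copies. By a \emph{kernel hypothesis} we mean, as usual, a function
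$$h(x)=\min\Big\{1,\,\max\Big\{-1,\,\sum_{i=1}^N\alpha_i\tr(\tilde\rho_{x_i}\tilde\rho_x)\Big\}\Big\},$$
specified by its coefficients $\alpha\in\R^N$.

To our knowledge, earlier analyses of training count separate shots on individual kernel entries~\cite{Wang21, Beigi22, Gen24, Anai26}. Gil-Fuster et al.~\cite{GF26} find the optimal cost of evaluating an already trained hypothesis, given noiseless encoding circuits and their inverses, and leave the cost of training open. Collective measurements are known to improve on the SWAP-test for a single overlap~\cite{BOW19, Fan20}. In state tomography, measuring $k$ copies at a time saves a factor of at most $\sqrt k$~\cite{CLL24, KLMR26}. Bounded memories have been studied for other estimation problems, e.g., in~\cite{CCHL21, GHYZ24, TS26}. The lower bounds of~\cite{CCHL21, GHYZ24} concern memories smaller than one copy, whereas ours may hold polynomially many copies.

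Our two main results answer the above question. The first is an algorithm.

\begin{theorem}\label{thm:upper}
For every $k\ge1$, each of the following can be done by a learner with $\cO(k\log(DN))$ qubits and
$$\cO\left(\Big(N^2+\frac{N^3}k\Big)\log^5N\right)$$
copies. The learner does not know $p$, and succeeds with probability at least $9/10$ for every encoding into pure or mixed states.
\begin{enumerate}
\item[\rm(i)] \emph{(Training)} Find a kernel hypothesis with
$$\E_x\big[|h(x)-f(x)|\big]\le\cO\left(\sqrt{\frac{\bfy^\top(K+I)^{-1}\bfy}{(1-p)^2N}}+\frac1{\sqrt N}\right).$$
\item[\rm(ii)] \emph{(Prediction)} Given further independent inputs $x_1',\dots,x_N'$ from the same distribution, find numbers $g_1',\dots,g_N'$ with
$$\frac1N\sum_{i=1}^N|g_i'-f(x_i')|\le\cO\left(\sqrt{\frac{\E[\bfy^\top(K+I)^{-1}\bfy]}{(1-p)^2N}}\right).$$
\end{enumerate}
\end{theorem}

By Remark~\ref{rem:s}, both errors are $\cO(1/\sqrt N)$ when $p$ is fixed and $\tr(O^2)\le2$. The second result says that even this special case cannot be solved much more cheaply.

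\begin{theorem}\label{thm:lower}
For every $C_0\ge1$ there is $c>0$ such that the following holds for all sufficiently large $N$, all $D\ge N^{15}$, $Q\ge1$ and $0\le p<1$. Consider either task of Theorem~\ref{thm:upper}. Suppose that a learner with $Q$ qubits and $T$ copies achieves error at most $C_0/\sqrt N$ with probability at least $2/3$, for every input distribution, every encoding in dimension $D$, and every $O$ with $\|O\|\le1$ and $\tr(O^2)\le2$. Then
$$T\ge c\left(N^2+\frac{N^3}{Q\log N}\right).$$
\end{theorem}

The hard encodings use only $\cO(\log N)$ qubits. Hence, up to factors polynomial in $\log(DN)$, the copy complexity of the quantum kernel method is $N^2+N^3/Q$ as soon as the memory holds a few registers. For polylogarithmic $Q$, the count in Theorem~\ref{thm:beigi} is essentially optimal. This includes comparison with algorithms that are based on density matrix exponentiation~\cite{LMR14} and stay coherent throughout the run. Beyond that, the saving is linear in the memory, until the cost reaches $N^2$ at $Q\approx N$. For prediction, the lower bound makes no assumption on the form of the hypothesis, so it applies to methods other than the kernel method as well.

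The algorithm rests on the observation that two groups of $k$ copies contain $k^2$ pairs. The corresponding SWAP operators do not commute, so we couple them very weakly to $k$ pointers, and keep the pointers coherent over many groups of copies. The disturbance that remains is not small entry by entry. It does, however, look like a small change of the weight matrix $\Theta$, which stochastic gradient descent corrects by itself. For the lower bound we show that $Q$ qubits, however they were prepared, share only about $Q/m^2$ bits of information with a fresh sample from a hidden $m$-dimensional subspace.

Below, $C$ and $c$ are positive constants that may change from line to line, logarithms are natural, and $\langle A,B\rangle=\tr(AB)$ for hermitian matrices.

\section{Proof of Theorem~\ref{thm:upper}}

By~\eqref{eq:noise}, the kernel matrix $\widetilde K$ of the noisy states is $(1-p)^2K$ plus a nonnegative multiple of the all-ones matrix. Thus $\widetilde K+I\succeq(1-p)^2(K+I)$. Our proof uses nothing about $f$ except $|f|\le1$, so we may regard $x\mapsto\tilde\rho_x$ as the encoding and assume $p=0$. We may also assume $k\le N$.

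Given states $\sigma_1,\dots,\sigma_n$, let $A$ be their kernel matrix plus the identity. We use the norm $\|u\|_A^2=u^\top Au$ on $\R^n$ and its dual, which as in~\eqref{eq:s} is
\begin{align}\label{eq:dual}
\|v\|_*^2=v^\top A^{-1}v=\min\big\{\|\Delta\|_2^2+\|\xi\|^2:\ v_j=\langle\Delta,\sigma_j\rangle+\xi_j\ \ \forall j\big\}.
\end{align}

\subsection*{Measuring many overlaps with coherent pointers}

We start with a perturbation bound. Let $\psi=\bigotimes_a\psi_a$ be a product of unit vectors, and let $\Pi_a$ project site $a$ onto $\psi_a$. Call a hermitian operator $Y=\sum_SY_S$ \emph{centered} if $S$ runs over sets of one or two sites, $Y_S$ acts on $S$, and $\Pi_aY_S\Pi_a=0$ for all $a\in S$. Put $\nu(Y)^2=\sum_S\|Y_S\|^2$.

\begin{lemma}\label{lem:pert}
Let $Y,H$ be centered with $\nu(H)\le1/144$, and let $F(t)=\langle\psi|e^{-itH}Ye^{itH}|\psi\rangle$. Then for $|t|\le1$,
$$\|Ye^{itH}\psi\|\le C\nu(Y),\qquad|F(t)|\le C\nu(H)\nu(Y),\qquad|F(t)+F(-t)|\le C\nu(H)^2\nu(Y).$$
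\end{lemma}

\begin{proof}
We count excitations, as is customary in mean-field theory~\cite{Pickl11}. For a vector $\xi$ and a set $E$ of sites, let $\xi_E=\prod_{a\in E}(I-\Pi_a)\prod_{a\notin E}\Pi_a\,\xi$. Say that $\xi$ has at most $m$ excitations if $\xi_E=0$ for $|E|>m$. In this case $Y\xi$ has at most $m+2$. Let $\xi,\eta$ be unit vectors with at most $m$ and $m+2$ excitations, respectively. In $\langle\eta|Y_S|\xi\rangle$, each site of $S$ must be excited on at least one side. Therefore,
$$|\langle\eta|Y|\xi\rangle|\le\sum_S\sum_{S_1\cup S_2=S}\|Y_S\|\Big(\sum_{E'\supseteq S_1,\ E\supseteq S_2}\|\eta_{E'}\|^2\|\xi_E\|^2\Big)^{1/2}.$$
Each $S$ gives at most $9$ pairs $(S_1,S_2)$, and each $E\cup E'$ contains at most $(2m+2)^2$ sets $S$. So the Cauchy--Schwarz inequality yields $\|Y\xi\|\le18(m+1)\nu(Y)$. By iteration, centered operators satisfy
$$\|Y^{(r)}\cdots Y^{(1)}\psi\|\le36^r\,r!\prod_{i=1}^r\nu(Y^{(i)}).$$
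Expanding the exponential gives $\|Ye^{itH}\psi\|\le36\nu(Y)\sum_r(r+1)(36\nu(H))^r$, which is the first claim. An $r$-fold commutator has $2^r$ terms, so the coefficient of $t^r$ in $F$ has modulus at most $36(r+1)(72\nu(H))^r\nu(Y)$. The other two claims follow since $F(0)=0$, and since the linear term cancels in $F(t)+F(-t)$.
\end{proof}

The next lemma is the only quantum subroutine of our algorithm. Using pointers for a joint measurement of noncommuting observables goes back to~\cite{AK65}, and coupling them weakly to many copies appears in~\cite{GJK08, Sinha25}. What we need is a dimension-free bound in the norm~\eqref{eq:dual} that holds once the number of rounds slightly exceeds the number of pointers. For now a \emph{pointer} is the space $L^2([-1,1])$ with position $q$ and periodic momentum $\sfp=-i\partial_q$. We will truncate it at the end.

\begin{lemma}\label{lem:pointer}
Let $\Theta=\sum_i\alpha_i\rho_i$ be a combination of states with known real coefficients, and let $L=\sum_i|\alpha_i|$. Let $\sigma_1,\dots,\sigma_n$ be states, and let $R\ge Cn\log(2n)$ be an integer. Using $4nR$ copies, $2n$ registers and $n$ pointers, one can output $g\in\R^n$ whose error $e_j=g_j-\langle\Theta,\sigma_j\rangle$ satisfies
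$$\E\|e\|_*^2\le C\,\frac{L^2+n\|\Theta\|_2^2}R,\qquad\|\E e\|_*^2\le C\,\frac nR\cdot\frac{L^2+n\|\Theta\|_2^2}R.$$
\end{lemma}

\begin{proof}
Assume $L>0$, since otherwise we output $0$, and let $\beta_0^2=L^2/n+\|\Theta\|_2^2$. A \emph{program site} holds a copy of $\rho_i$ and a classical sign $Z=\operatorname{sgn}\alpha_i$, where $i$ is drawn with probability $|\alpha_i|/L$.

We first estimate $\beta_0$. The $\pm1$ outcome of a SWAP-test on two program sites, multiplied by their signs and by $L^2$, has mean $\|\Theta\|_2^2$. Let $w$ be the average of $nR$ such values and set $\beta^2=\max\{w,0\}+2L^2/n$. We always have $L^2/n\le\beta^2\le3n\beta_0^2$. By Hoeffding's inequality, $\beta_0^2\le\beta^2\le3\beta_0^2$ except with probability $2e^{-R/2n}$.

Prepare the pointers in the state $\chi(q)=\prod_j\cos(\pi q_j/2)$ and repeat the following round $R$ times. Load $n$ independent program sites $a$ and one copy of each $\sigma_j$. Letting $S_{aj}$ be the SWAP operator, define
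$$X_u=\frac Ln\sum_{a,j}u_jZ_aS_{aj}\quad(u\in\R^n),\qquad\phi=\frac1{\beta\sqrt R}.$$
Apply $U(q)=e^{i\phi X_q}$, controlled by the positions $q$ of the pointers, and discard the $2n$ sites. After the last round, measure the momenta and output $g=\sfp/(R\phi)$.

For the analysis, purify each site, so that the input of a round is a product vector $\psi$. The mean of $X_u$ is $\sum_ju_j\langle\Theta,\sigma_j\rangle$. Let $Y_u$ be $X_u$ minus this mean. Write $E_a,E_j$ for the partial expectations over a site, and split each term of $Y_u$ according to
$$1-E_aE_j=(1-E_a)E_j+E_a(1-E_j)+(1-E_a)(1-E_j).$$
This shows that $Y_u$ is centered. Since $E_j(Z_aS_{aj})=Z_a\sigma_j$ and $E_a(Z_aS_{aj})=\Theta/L$, its terms on $\{a\}$, $\{j\}$ and $\{a,j\}$ have norms at most $\frac{2L}n\|\sum_ju_j\sigma_j\|_2$, $2|u_j|\|\Theta\|_2$ and $\frac{4L}n|u_j|$, respectively. Hence
\begin{align}\label{eq:nu}
\nu(Y_u)\le4\beta_0\|u\|_A,\qquad\text{and trivially}\qquad\|Y_u\|\le2n\beta_0\|u\|_A.
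\end{align}
Define the operator $B_u(q)$ and the vector $b(q)\in\R^n$ by
$$B_u(q)=\int_0^1e^{-it\phi Y_q}\,Y_u\,e^{it\phi Y_q}\,dt,\qquad u\cdot b(q)=\langle\psi|B_u(q)|\psi\rangle.$$
Including the discarded sites, the final state is $\Psi(q)=\chi(q)(U(q)\psi)^{\otimes R}$. It vanishes on the boundary of the cube, so it lies in the domain of the momenta. Regard $u\cdot e$ as an observable. Differentiating $\Psi$ in the direction $u$ gives
$$(u\cdot e)\Psi=U(q)^{\otimes R}\Big(-\frac{i\,\partial_u\chi(q)}{R\phi}+\frac{\chi(q)}R\sum_{r=1}^RB_u^{(r)}(q)\Big)\psi^{\otimes R},$$
where the superscript indicates the round. As $\chi$ is real and $B_u(q)$ is hermitian, the cross term in the squared norm vanishes. Thus, given $\beta$, and with $q$ drawn from the density $\chi^2$, we have $\E e=\E_qb(q)$ and
$$\E(u\cdot e)^2\le\frac{\pi^2\beta^2\|u\|^2}{4R}+\E_q\big(u\cdot b(q)\big)^2+\frac1R\,\E_q\|B_u(q)\psi\|^2.$$
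Summing over a basis $u_1,\dots,u_n$ that is orthonormal for $\|\cdot\|_A$, we obtain
\begin{align}\label{eq:three}
\E\|e\|_*^2\le\frac{\pi^2n\beta^2}{4R}+\E_q\|b(q)\|_*^2+\frac1R\sum_{l=1}^n\E_q\|B_{u_l}(q)\psi\|^2.
\end{align}

Call $(\beta,q)$ good if $\beta_0^2\le\beta^2\le3\beta_0^2$ and $\kappa:=4\|q\|_A/\sqrt R\le1/144$. In this case $\nu(\phi Y_q)\le\kappa$, so Lemma~\ref{lem:pert} and~\eqref{eq:nu} give
$$\|B_u(q)\psi\|\le C\beta_0\|u\|_A,\qquad\|b(q)\|_*\le C\beta_0\kappa,\qquad\|b(q)+b(-q)\|_*\le C\beta_0\kappa^2.$$
The $q_j$ are independent, symmetric and bounded by $1$, and $A_{jj}\le2$. So $\E\kappa^2\le32n/R$. It follows that the good pairs contribute at most $Cn\beta_0^2/R$ to the average of~\eqref{eq:three}. By the symmetry $q\mapsto-q$, they contribute at most $Cn\beta_0/R$ to $\|\E e\|_*$. These are the claimed bounds.

Finally, Hoeffding's inequality in Hilbert space~\cite{Pin94} states that $\Pr[\|q\|_A>t]\le2e^{-t^2/4n}$. Hence a pair is bad with probability at most $4e^{-cR/n}\le1/(nR)$. On bad pairs, the second bound in~\eqref{eq:nu} shows that $\|b(q)\|_*\le2n\beta_0$ and that the integrand of~\eqref{eq:three} is at most $Cn^2\beta_0^2$. So their contribution is also within the claimed bounds.
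\end{proof}

\subsection*{Gradient descent with few calls}

Let $\sigma_1,\dots,\sigma_M$ be a sequence of states and $0<\gamma\le1/2$. For $v\in\R^M$ consider
\begin{align}\label{eq:sgd}
\Theta_0=0,\qquad a_t=\gamma\big(v_t-\langle\Theta_{t-1},\sigma_t\rangle\big),\qquad\Theta_t=\Theta_{t-1}+a_t\sigma_t.
\end{align}
The solution $a_t[v],\Theta_t[v]$ is linear in $v$, so
$$\cN_t(v)^2=\|\Theta_t[v]\|_2^2+\frac1\gamma\sum_{i\le t}a_i[v]^2$$
is a positive semidefinite quadratic form. Suppose that $v_t=\langle\Delta,\sigma_t\rangle+\xi_t$. Then $\langle\Theta_{t-1}-\Delta,\sigma_t\rangle=\xi_t-a_t/\gamma$, and expanding the square as in~\cite{CLW96} gives
$$\|\Theta_t-\Delta\|_2^2+a_t^2/\gamma\le\|\Theta_{t-1}-\Delta\|_2^2+2\gamma\xi_t^2.$$
Let $v$ be supported on an interval $S$, and have the above form on $S$. Summing this inequality over $S$, and using it with $\Delta=0$ after $S$, we find that for all $t$,
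\begin{align}\label{eq:stab}
\cN_t(v)^2\le4\|\Delta\|_2^2+4\gamma\sum_{i\in S}\xi_i^2,\qquad\text{and hence}\qquad\cN_t(v)\le2\|v\|_*.
\end{align}
Here $\|\cdot\|_*$ refers to the states indexed by $S$.

We want to run~\eqref{eq:sgd} on a vector $z$ of labels. The recursion is sequential, whereas Lemma~\ref{lem:pointer} pays off only when many overlaps are requested together. We reconcile the two by the divide-and-conquer schedule used for Volterra equations~\cite{HLS85}. A \emph{call} $c=(B_c,S_c)$ is a pair of adjacent intervals. As soon as the coefficients in $B_c$ are known, it applies Lemma~\ref{lem:pointer} to $\sum_{i\in B_c}a_i\sigma_i$ and the states $\sigma_t$, $t\in S_c$.

Cut $\{1,\dots,M\}$ into blocks whose lengths, \emph{counted from the end}, are $\min\{2^i,k\}$ for $i=0,1,\dots$; the first block may be shorter. Each block except the first is the set $S_c$ of a call whose $B_c$ consists of all earlier steps. Moreover, each block is halved recursively down to single steps, and each halving gives a call (first half, second half). Let $\ell=2+\log_2M$. For every $t$ there are at most $\ell$ calls with $t\in S_c$, and their sets $B_c$ partition $\{1,\dots,t-1\}$. We let $g_t$ be the sum of their outputs at $t$ and set $a_t=\gamma(z_t-g_t)$. If $e_c$ denotes the error of call $c$, then we compute exactly the solution of~\eqref{eq:sgd} for
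$$v=z-\sum_ce_c.$$

Let $\Lambda$ be a sufficiently large constant times $\ell^2$. Call $c$ uses $R_c=\lceil\Lambda M(|B_c|+|S_c|)/|S_c|\rceil$ rounds. There are at most $M/k+\ell$ blocks, so the total number of copies is
\begin{align}\label{eq:cost}
\sum_c4|S_c|R_c\le C\Lambda M^2\Big(\frac Mk+\ell\Big).
\end{align}

The sequence of states may be random, provided that it is drawn in advance. Let $V=\max_t\E\,\cN_t(v)^2$, which is finite by induction over the calls. Write $e_c=\mu_c+d_c$, where $\mu_c$ is the mean of $e_c$ given the data, the sequence and the earlier calls. In call $c$, the quantity $L^2+n\|\Theta\|_2^2$ of Lemma~\ref{lem:pointer} has expectation at most $4(|B_c|+|S_c|)V$. Therefore,
\begin{align}\label{eq:calls}
\E\|d_c\|_*^2\le C\epsilon_cV,\qquad\E\|\mu_c\|_*^2\le C\epsilon_c^2V,\qquad\text{where }\ \epsilon_c=\frac{|S_c|}{\Lambda M}.
\end{align}
The $d_c$ are martingale differences, so they are orthogonal in expectation for any quadratic form determined by the data and the sequence. For the $\mu_c$ we use the triangle inequality. Since $\sum_c\epsilon_c\le\ell/\Lambda$, inequalities~\eqref{eq:stab} and~\eqref{eq:calls} give
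$$\sqrt V\le\max_t\sqrt{\E\,\cN_t(z)^2}+C\big(\sqrt{\ell/\Lambda}+\ell/\Lambda\big)\sqrt V.$$
By the choice of $\Lambda$, we conclude that
\begin{align}\label{eq:V}
V\le4\max_t\E\,\cN_t(z)^2.
\end{align}

\subsection*{Prediction}

Take $M=N$, $\gamma=1/2$, $\sigma_t=\rho_{x_t}$ and $z=\bfy$. In every call we also include the test states $\rho_{x_t'}$, $t\in S_c$, and we add up their outputs to form $g_t'$. Deleting coordinates does not increase the norm~\eqref{eq:dual}, so this only changes the constants in~\eqref{eq:cost} and~\eqref{eq:calls}. By~\eqref{eq:stab} and~\eqref{eq:V},
$$\E\sum_t(g_t-y_t)^2\le2V\le32\,\E s.$$
Until $g_t$ and $g_t'$ have been computed, the algorithm treats $x_t$ and $x_t'$ symmetrically and does not use $y_t$. Hence $g_t'-f(x_t')$ has the same distribution as $g_t-y_t$. The Cauchy--Schwarz and Markov inequalities now give the bound in (ii) with probability $0.95$.

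\subsection*{Training}

The errors of the long calls may spoil the intermediate matrices $\Theta_t$ as hypotheses. We show that the shrinking blocks at the end of the schedule remove these errors from the last iterate.

Fix the training set. Let $H_M=\sum_{i\le M}1/i$, let $M=\cO(N\log N)$ be the least positive integer with $M\ge8NH_M$, and set $\gamma=N/M$. Draw the pairs $(\sigma_t,z_t)$ independently and uniformly from the pairs $(\rho_{x_i},y_i)$. Let $\Sigma$ be the linear map $W\mapsto\E[\langle W,\sigma_t\rangle\sigma_t]$, so that $0\preceq\Sigma\preceq I$, and let $\|W\|_\Sigma^2=\langle W,\Sigma W\rangle$. The following lemma adapts an argument of~\cite{VPF21}.

\begin{lemma}\label{lem:last}
Let $\zeta_t$ be a fixed function of the pair drawn at step $t$, with $\E\zeta_t^2=\bar\zeta^2$. Fix $W_0$, and let $W_t=W_{t-1}+\gamma(\zeta_t-\langle W_{t-1},\sigma_t\rangle)\sigma_t$. Then for $0\le t\le M$,
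$$r_t:=\E\|W_t\|_\Sigma^2\le\frac{4\|W_0\|_2^2}{\gamma(t+1)}+4\bar\zeta^2.$$
\end{lemma}

\begin{proof}
Let $G=I-\gamma\Sigma$ and $\bar b=\E[\zeta_t\sigma_t]$. Then
$$W_t=G^tW_0+W'+\gamma\sum_{i=1}^tG^{t-i}m_i,\qquad W'=\gamma\sum_{j<t}G^j\bar b,$$
where the $m_i$ are martingale differences with $\E\|m_i\|_2^2\le2(r_{i-1}+\bar\zeta^2)$. Since $\gamma\Sigma\sum_{j<t}G^j\preceq I$, we have $\|W'\|_\Sigma^2\le\langle\bar b,W'\rangle\le\bar\zeta\|W'\|_\Sigma$. Also, $\|\Sigma G^{2j}\|\le1/(\gamma(j+1))$. Hence
$$r_t\le\frac{2\|W_0\|_2^2}{\gamma(t+1)}+2\bar\zeta^2+2\gamma\sum_{i=1}^t\frac{r_{i-1}+\bar\zeta^2}{t-i+1}.$$
The claim follows by induction, using $\sum_{i=1}^t\frac1{i(t-i+1)}=\frac{2H_t}{t+1}$ and $\gamma H_M\le1/8$.
\end{proof}

Let $\Theta^*$ be the minimizer in~\eqref{eq:s} and $\zeta_t=z_t-\langle\Theta^*,\sigma_t\rangle$. Then $\|\Theta^*\|_2^2+N\bar\zeta^2=s$. By~\eqref{eq:stab} and~\eqref{eq:V} we have $V\le16s$, and Lemma~\ref{lem:last} with $W_0=-\Theta^*$ gives
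\begin{align}\label{eq:exact}
\E\|\Theta_M[z]-\Theta^*\|_\Sigma^2\le4s/N.
\end{align}
For a call $c$, let $n_c$ be the number of steps after the block that contains $S_c$. The matrices $\Theta_{M-n_c}[d_c]$ and $\Theta_{M-n_c}[\mu_c]$ are independent of the last $n_c$ draws. So we may use each of them as $W_0$ in Lemma~\ref{lem:last}, with $\zeta=0$. Combining this with~\eqref{eq:stab} and~\eqref{eq:calls}, and summing as before, we get
$$\E\Big\|\sum_c\Theta_M[e_c]\Big\|_\Sigma^2\le\frac{Cs}\gamma\left(\sum_c\frac{\epsilon_c}{n_c+1}+\Big(\sum_c\frac{\epsilon_c}{\sqrt{n_c+1}}\Big)^2\right).$$
By construction, the block containing $S_c$ has length at most $n_c+1$. Thus $M-t+1\le2(n_c+1)$ for all $t\in S_c$. The two sums are therefore at most $2\ell H_M/(\Lambda M)$ and $3\ell/(\Lambda\sqrt M)$, and the right-hand side is at most $Cs/(\gamma M)=Cs/N$. Together with~\eqref{eq:exact} and $V\le16s$, this shows that the output $\Theta=\Theta_M[v]$ satisfies
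\begin{align}\label{eq:objective}
\E\Big[\|\Theta\|_2^2+\sum_{i=1}^N\big(\tr(\rho_{x_i}\Theta)-y_i\big)^2\Big]\le Cs.
\end{align}

The matrix $\Theta$ is a known combination of the training states, so it defines a kernel hypothesis $h_\Theta$. The standard Rademacher bound~\cite{BM02, Huang21} states that, with probability $0.99$ over the training set, all hermitian $\Theta$ satisfy
$$\E_x\big[|h_\Theta(x)-f(x)|\big]\le\frac1N\sum_{i=1}^N|h_\Theta(x_i)-y_i|+C\,\frac{\|\Theta\|_2+1}{\sqrt N}.$$
Applying Markov's inequality to~\eqref{eq:objective}, we obtain the bound in (i) with probability $0.95$.

It remains to count resources. In both parts~\eqref{eq:cost} gives the stated number of copies, and at most $4k$ registers and $2k$ pointers are in use at any time. Throughout a call we have $\|\sfp_j\Psi\|\le\pi/2+R\phi L\le2+\sqrt{nR}$. Initially and after each round, project onto the subspace where all $|\sfp_j|\le P$, and abort if the projection fails. Each projection moves the ideal state vector by at most $\sqrt n(2+\sqrt{nR})/P$, and these errors at most add up. Since $n$, $R$ and the number of calls are polynomial in $N$, some $P$ polynomial in $N$ changes the output distribution by at most $0.01$ in total variation. A pointer then occupies $\cO(\log N)$ qubits.

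\hfill$\Box$

\section{Proof of Theorem~\ref{thm:lower}}

We will use the Donsker--Varadhan inequality in the following form (cf.~\cite{XR17}): for any random variables $A,Z$ and bounded function $F$,
\begin{align}\label{eq:DV}
\E F(A,Z)\le I(A;Z)+\sup_z\log\E e^{F(A,z)}.
\end{align}
We also need concentration of the Haar measure.

\begin{theorem}\label{thm:haar}\emph{\cite{MM13} (Concentration on the unitary group)}
If $F:U(d)\to\R$ is $b$-Lipschitz for $\|\cdot\|_2$ and $W$ is Haar distributed, then $\log\E e^{F(W)-\E F(W)}\le Cb^2/d$.
\end{theorem}

\subsection*{What a memory can know about a hidden subspace}

Let $m$ be large and $d=m^{15}$. Let $P$ be a uniformly random projection of rank $m$ in $\mathbb C^d$, and let $X$ be a system in the state $\tau=P/m$. \emph{Advice} is a state $\omega(P)$ of a classical system $Z$ and a quantum system $\sM$, which may depend on $P$ in any measurable way. Let
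$$\omega_1=\E\big[\omega(P)\otimes\tau\big],\qquad\omega_0=\E\big[\omega(P)\big]\otimes I/d.$$
The \emph{value} of the advice is the relative entropy $S(\omega_1\|\omega_0)=\log d-S(X|Z\sM)$. We first show that a constant value requires order $m^2$ qubits, by a monogamy argument in the spirit of~\cite{BH13}.

\begin{lemma}\label{lem:mono}
If advice with $Q$ qubits and $I(P;Z)\le200m^6$ has value at least $1$, then $Q\ge cm^2$.
\end{lemma}

\begin{proof}
Let $X^n$ consist of $n\le m^2$ copies of $\tau$. By strong subadditivity,
\begin{align}\label{eq:mono}
n\le n\log d-S(X^n|Z\sM)=\big(n\log d-S(X^n)\big)+I(X^n;Z)+I(X^n;\sM|Z).
\end{align}
The last term is at most $2Q$.

For the first term, fix a projection $P_0$ of rank $m$ and let $F(W)=\sqrt d\,\|P_0WP_0\|_2/m$. This function is $\sqrt d/m$-Lipschitz and $\E F^2=1$. The entropy of $\bar\tau=\E\tau^{\otimes n}$ is at least $-\log\tr\bar\tau^2$, and $d^n\tr\bar\tau^2=\E F^{2n}$. So by Theorem~\ref{thm:haar},
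$$n\log d-S(X^n)\le\log\E F^{2n}\le\log\E e^{2n(F-1)}\le Cn^2/m^2.$$

For the second term, let $\bar\tau_z=\E[\tau^{\otimes n}|Z=z]$ and let $B_z$ be the sign of $\bar\tau_z-\bar\tau$. Writing $P=WP_0W^\dagger$, the function $\tr(B_z(\tau^{\otimes n}-\bar\tau))$ has mean zero and is $2n$-Lipschitz in $W$. Applying~\eqref{eq:DV} and Theorem~\ref{thm:haar} to the best multiple of this function gives
$$\E\|\bar\tau_Z-\bar\tau\|_1\le Cn\sqrt{I(P;Z)/d}\le Cm^{-5/2}.$$
By Fannes' inequality, $I(X^n;Z)\le Cm^{-5/2}n\log d+1\le C$.

Thus~\eqref{eq:mono} reads $n\le Cn^2/m^2+C+2Q$, and we take $n=\lfloor m^2/2C\rfloor$.
\end{proof}

Used directly, this argument bounds the value only by $\cO(\sqrt Q/m)$. We obtain the square of this bound by first amplifying the advice.

\begin{lemma}\label{lem:advice}
Advice with $Q\ge1$ qubits, finitely many values of $Z$, and $I(P;Z)\le m^4$ has value at most $CQ\log m/m^2$.
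\end{lemma}

\begin{proof}
Let $\mathcal F=\|\sqrt{\omega_1}\sqrt{\omega_0}\|_1$. There is an orthonormal basis $\{|o\rangle\}$ in which the outcome distributions $u,v$ of $\omega_1,\omega_0$ satisfy $\sum_o\sqrt{u_ov_o}=\mathcal F$~\cite{FC95}. With $0/0=0$, define
$$B=\sum_o\frac{u_o-v_o}{u_o+v_o}|o\rangle\langle o|,\qquad\epsilon=\sum_o\frac{(u_o-v_o)^2}{u_o+v_o}\le2.$$
Then
\begin{align}\label{eq:B}
\tr(\omega_1B)=-\tr(\omega_0B)=\epsilon/2,\qquad\tr\big((\omega_0+\omega_1)B^2\big)=\epsilon.
\end{align}
Moreover, $\epsilon\ge2(1-\mathcal F)$, and $\tr(\sqrt{\omega_1}\sqrt{\omega_0})\ge\mathcal F^2$ by~\cite{ANSV08}. Hence $\|\sqrt{\omega_1}-\sqrt{\omega_0}\|_2^2\le2\epsilon$.

We first bound the value in terms of $\epsilon$, by a variant of an argument in~\cite{FO24}. Let $\omega_1=\sum_i\lambda_i|e_i\rangle\langle e_i|$ and $\omega_0=\sum_j\lambda_j'|f_j\rangle\langle f_j|$ be spectral decompositions. Let $Y$ equal $\lambda_i/\lambda_j'$ with probability $\lambda_j'|\langle e_i|f_j\rangle|^2$. With $\varphi(y)=y\log y-y+1$ we have
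$$\E\varphi(Y)=S(\omega_1\|\omega_0),\qquad\E(\sqrt Y-1)^2\le2\epsilon,\qquad\E Y^2=\tr(\omega_1^2\omega_0^{-1})\le d,$$
where the last inequality follows from $\omega_1\preceq d\,\omega_0$. Now $\varphi(y)\le C(\sqrt y-1)^2\log d$ for $y\le d^4$, and $\varphi(y)\le y^2/d^2$ for $y>d^4$. So the value is at most $C\epsilon\log d+1/d$. It remains to prove $\epsilon\le CQ/m^2$, and we may assume $\epsilon\ge1/m^2$.

Let $a=\lceil100/\epsilon\rceil\le102m^2$. The amplified advice consists of independent Haar unitaries $U_1,\dots,U_a$, recorded classically, and systems $Z_i\sM_i$ in the states $\omega(U_iPU_i^\dagger)$. It has $aQ$ qubits. The pairs $(U_i,Z_i)$ are independent given $P$, so their mutual information with $P$ is at most $aI(P;Z)\le200m^6$.

We claim that its value is at least $1$. Let $B_i=U_i^\dagger BU_i$, where $B$ acts on $Z_i\sM_iX$ and $U_i$ acts on $X$. Let $t=\pi/(a\epsilon)$, and consider the unitary $\mathcal U=e^{itB_a}\cdots e^{itB_1}$, which is analogous to density matrix exponentiation~\cite{LMR14}. Given $P$, if $X$ is in a state $\sigma$, the expectation of $\mathcal U$ is $\tr(\sigma\Gamma^a)$, where
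$$\Gamma=\E_U\Big[U^\dagger\,\tr_{Z\sM}\big(\omega(UPU^\dagger)\,e^{itB}\big)\,U\Big].$$
This contraction commutes with all unitaries that fix $P$. Therefore $\Gamma=\gamma_1P+\gamma_\perp(I-P)$, where
$$\gamma_1=\tr(\omega_1e^{itB}),\qquad\gamma_0:=\tr(\omega_0e^{itB})=\tfrac md\gamma_1+\big(1-\tfrac md\big)\gamma_\perp.$$
By~\eqref{eq:B}, both $|\gamma_1-e^{it\epsilon/2}|$ and $|\gamma_0-e^{-it\epsilon/2}|$ are at most $t^2\epsilon$. Also $at^2\epsilon\le\pi^2/100<0.1$. Hence the expectation of $\mathcal U$ is within $0.1$ of $e^{i\pi/2}$ when $\sigma=\tau$. When $\sigma=I/d$, it is within $0.1+2(a+1)m/d\le0.2$ of $e^{-i\pi/2}$. So the two states that define the value of the amplified advice differ by at least $1.7$ in trace norm, and the claim follows from Pinsker's inequality.

Lemma~\ref{lem:mono} now gives $aQ\ge cm^2$, that is, $\epsilon\le CQ/m^2$.
\end{proof}

\subsection*{Information gained per copy}

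We use two choices for a pair of states $\tau_+,\tau_-$:
\begin{enumerate}
\item[(a)] $\tau_\pm=P_\pm/m$, where $P_+,P_-$ is a uniformly random pair of mutually orthogonal projections of rank $m$ in $\mathbb C^d$;
\item[(b)] the qubit states $\tau_\pm=\pi_\pm:=\frac12\operatorname{diag}(1\pm m^{-1/2},\,1\mp m^{-1/2})$.
\end{enumerate}
In both cases, for signs $\theta,\theta'$, we have
\begin{align}\label{eq:pair}
\tr(\tau_\theta\tau_{\theta'})=\text{const}+\frac{\theta\theta'}{2m}.
\end{align}

\begin{lemma}\label{lem:info}
Let $\vartheta$ be a random vector of signs, independent of $\tau_\pm$ and of the initial state of a learner with $Q\ge1$ qubits. In each of $T\le m^3$ steps, the learner chooses an index $j$ and a sign $b$, and receives a copy of $\tau_{b\vartheta_j}$. Then its final record $Z$ satisfies
$$I(\vartheta;Z)\le\frac{CTQ\log m}{m^2}\ \text{ in case {\rm(a)}},\qquad I(\vartheta;Z)\le\frac Tm\ \text{ in case {\rm(b)}}.$$
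\end{lemma}

\begin{proof}
Let $Z\sM$ be the record and the memory before some step, and let $X$ be the new copy. By data processing, the step increases $I(\vartheta;Z\sM)$ by at most
$$I(\vartheta;X|Z\sM)\le\log\dim X-S(X|Z\sM\vartheta).$$
In case (b) this equals $\log2-S(\pi_+)\le1/m$.

In case (a), fix $\vartheta$. Each step increases $I(P_+P_-;Z\sM)$ by at most $\log d$, since $X$ is in a product state with $\sM$ given $Z,P_+,P_-$. So $I(P_+P_-;Z)\le T\log d\le m^4$. Thus Lemma~\ref{lem:advice} applies to $Z\sM$ as advice about $P_+$, after averaging over $P_-$, and likewise as advice about $P_-$. The record determines which of the two states is delivered. Moreover, $\log d-S(X|Z\sM)$ is an average over $Z$ of nonnegative terms. It is therefore at most the sum of the two values, which is at most $CQ\log m/m^2$.
\end{proof}

\subsection*{The hard instances}

From now on constants may depend on $C_0$. Let $\eta=1/2400$ and $m=\lfloor\eta^2N/C_0^2\rfloor$, so that $C_0/\sqrt N\le\eta/\sqrt m$. We give the learner noiseless copies, to which it can add the noise itself. We may assume $T\le m^3$, since otherwise there is nothing to prove.

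The encoding will depend on a vector $\vartheta$ of $J=N^3$ independent signs. For each task we show that the output of the learner determines a vector $u\in\R^J$ with $\|u\|\le1$ and
\begin{align}\label{eq:goal}
\E\big(u\cdot(\vartheta-\E\vartheta)\big)^2\ge cN.
\end{align}
For a fixed $u$, Hoeffding's lemma implies $\E\exp\big(\frac14(u\cdot(\vartheta-\E\vartheta))^2\big)\le\sqrt2$. So~\eqref{eq:DV} and~\eqref{eq:goal} give $I(\vartheta;Z)\ge cN$, conditionally on the inputs and labels handed to the learner. By Lemma~\ref{lem:info}, choice (a) then yields $T\ge cN^3/(Q\log N)$ and choice (b) yields $T\ge cN^2$. It thus suffices to prove~\eqref{eq:goal}.

\medskip\noindent\emph{Prediction.} Let the signs be uniform, and let $x$ be uniform in $\{1,\dots,J\}$. Set $\rho_x=\tau_{\vartheta_x}$ and $O=\sqrt m(\tau_+-\tau_-)$. Then $\|O\|\le1$, $\tr(O^2)=2$ and $f(x)=\vartheta_x/\sqrt m$. With probability $1-o(1)$ the $2N$ inputs are distinct; otherwise put $u=0$. If they are distinct, the signs of the test points remain independent and uniform given the training labels. Let $u$ have entries $\operatorname{sgn}(g_i')/\sqrt N$ at the test points and vanish elsewhere. A wrong sign causes an error of at least $1/\sqrt m$, so on success at most $\eta N$ signs are wrong. Then $u\cdot\vartheta\ge(1-2\eta)\sqrt N$, which proves~\eqref{eq:goal}.

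\medskip\noindent\emph{Training.} Let the signs have mean $1/2$, and let $r$ be a large constant multiple of $N$. An input is a uniformly random triple $x=(g,b,j)$ with $g\in\{\pm r^{-1/2}\}^r$, $b\in\{\pm1\}$ and $1\le j\le J$. Let $\psi_g=(1,g)/\sqrt2\in\mathbb C^{r+1}$, and define
$$\rho_x=\frac13\Big(|\psi_g\rangle\langle\psi_g|\oplus\pi_b\oplus\tau_{b\vartheta_j}\Big),\qquad O=0\oplus\operatorname{diag}(1,-1)\oplus0.$$
The dimension is at most $N^{15}$. The labels $f(x)=b/(3\sqrt m)$ do not depend on $\vartheta$. A copy of $\rho_x$ can be made from a copy of $\tau_{b\vartheta_j}$, so Lemma~\ref{lem:info} applies.

With probability $1-o(1)$, the training points $(g_i,b_i,j_i)$ have distinct indices $j_i$, each sign occurs in at least a fifth of the entries of $\vartheta$, and
\begin{align}\label{eq:smin}
\Big\|\sum_i\alpha_ig_i\Big\|\ge\frac12\|\alpha\|\qquad\forall\alpha\in\R^N.
\end{align}
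For the last property we use that the least singular value of an $r\times N$ matrix of random signs is at least $\sqrt r-C\sqrt N$ with probability $1-2e^{-cN}$~\cite{Ver12}. Suppose that these events occur and the learner succeeds.

Absorb the factor $(1-p)^2$ into the coefficients $\alpha$. By~\eqref{eq:pair}, the hypothesis before clipping to $[-1,1]$ is
$$\bar h(g,b,j)=\text{const}+\frac1{36}\sum_i\alpha_i(1+g_i\cdot g)^2+\frac b{18m}(A_1+\vartheta_jA_2),$$
where $A_1=\sum_i\alpha_ib_i$ and $A_2=\sum_i\alpha_ib_i\vartheta_{j_i}$. Call $(g,j)$ good if $|h-f|\le1/(30\sqrt m)$ at all four points $(\pm g,\pm1,j)$. By Markov's inequality, at most a fraction $120\eta=1/20$ of the pairs is not good. At a good pair $h=\bar h$. Taking the parts of $\bar h-f$ that are odd in $b$ and in $g$, we find that
$$\big|A_1+\vartheta_jA_2-6\sqrt m\big|\le0.6\sqrt m,\qquad|w\cdot g|\le\frac{0.6}{\sqrt m},\qquad\text{where }\ w=\sum_i\alpha_ig_i.$$
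Both values of $\vartheta_j$ occur among the good pairs. So the first inequality gives $A_1\ge5.4\sqrt m$ and $|A_2|\le0.6\sqrt m$, and therefore
$$\Big|\sum_i\alpha_ib_i\Big(\vartheta_{j_i}-\frac12\Big)\Big|=\Big|A_2-\frac{A_1}2\Big|\ge2\sqrt m.$$
By the Paley--Zygmund inequality, $(w\cdot g)^2\ge\|w\|^2/2r$ for at least a fraction $1/12$ of the vectors $g$. One of these belongs to a good pair. So the second inequality gives $\|w\|^2\le r/m$, and $\|\alpha\|^2\le4r/m$ by~\eqref{eq:smin}.

Let $u_{j_i}=\alpha_ib_i/\|\alpha\|$, with all other entries zero; put $u=0$ if $\alpha=0$ or the $j_i$ are not distinct. We have shown that $(u\cdot(\vartheta-\E\vartheta))^2\ge m^2/r\ge cN$ with probability at least $2/3-o(1)$. This proves~\eqref{eq:goal}.

\hfill$\Box$

\begin{remark}
The form~\eqref{eq:noise} of the noise enters the proof of Theorem~\ref{thm:upper} only in its first paragraph. For any other noise in the state preparation, even one that depends on $x$, the theorem holds with $\bfy^\top(\widetilde K+I)^{-1}\bfy$ in place of $\bfy^\top(K+I)^{-1}\bfy/(1-p)^2$. We do assume that the memory and the operations on it are noiseless, and we have not optimized the logarithmic factors. Finally, the hard instances for the term $N^3/Q$ are mixed states. Whether pure encodings admit a better tradeoff remains open.
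\end{remark}

\end{document}
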